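\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newcommand{\risk}{\operatorname{risk}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Gaussian Process Data Fusion with Randomly Shifted Local Areas: Constant-Size Summaries for Mat\'ern Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Decentralized Gaussian process (GP) regression often divides a domain into local areas and compresses the data of each area onto a small support set. This paper proves that, for Mat\'ern fields of any smoothness and dimension, these support sets need not grow with the data if the grid of areas is shifted at random. The observation locations are arbitrary but independent of the shift, and one agent holds the data of each area. At any given query, with probability at least $1-\delta$, the fused predictor has mean squared error at most $1+\varepsilon$ times that of the full GP, and it reports the full GP variance to relative accuracy $\varepsilon$. The support size is polynomial in $1/(\varepsilon\delta)$ and independent of the data size, noise level, and domain size. The main tool is a nearly sharp bound on the efficiency that kriging loses when the observations in a random set are deleted. For fixed noise, accuracy, and confidence, it also gives one such prediction from $n$ arbitrarily placed observations in $n^{1+o(1)}$ arithmetic operations. In dimension two or more, no summary of bounded size can match the fusion guarantee for differentiable isotropic Mat\'ern fields with fixed areas, or for the squared exponential kernel with shifted areas.
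\end{abstract}

\section{Introduction}
A team of agents monitoring an ocean or a city gathers more observations than it can exchange. Decentralized GP data fusion (GP-DDF) therefore lets each agent send a summary based on a small support set of locations (Chen et al.\ 2015). It distributes the partially independent approximations of the GP (Tresp 2000; Qui\~nonero-Candela and Rasmussen 2005; Snelson and Ghahramani 2007). Ouyang and Low (2017) carried the idea to large domains by giving each local area its own support set and transferring summaries between support sets. Their aim was accurate prediction from summaries of constant size. Recent multi-robot models have a similar architecture (Nabarro, van der Wilk, and Davison 2026).

The theorem of Ouyang and Low bounds the Frobenius error of one cross-covariance matrix. It leaves three questions open: (a) Are the fused \emph{predictions} close to those of the full GP? (b) Can the support size stay constant as the data grow or the noise falls? (c) Can this hold for arbitrary locations, including dense tracks and clusters near the boundaries of the areas?

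Existing theory does not settle these questions. Guarantees for variational and Nystr\"om methods use support sets that grow with the effective dimension of the data (Calandriello, Lazaric, and Valko 2017; Burt, Rasmussen, and van der Wilk 2020). For $n$ well-spread observations of a Mat\'ern-$\nu$ field on a bounded domain in $\mathbb{R}^d$, this dimension is of order $n^{d/(2\nu+d)}$. The theory of distributed regression gives convergence rates, rather than a comparison with the full posterior on a given design (Zhu and Lafferty 2018; Hadji, Hesselink, and Szab\'o 2022; Szab\'o, Hadji, and van der Vaart 2023). Screening theorems and the fast algorithms built on them cover lattices, special finite configurations, or homogeneously spread points (Stein 2002; 2011; Sch\"afer, Sullivan, and Owhadi 2021). Arora and Geoga (2026) show that a few linear combinations of the data suffice to predict in a region separated from the data. Their combinations require solves with the full covariance matrix, and their bounds involve $n$ and its condition number.

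This paper answers (a)--(c) affirmatively for Mat\'ern fields, provided that one agent holds the data of each area and the locations do not depend on how the areas are placed. We keep the usual local summary, shift the grid of areas at random, and ignore the observations in a thin margin along the boundaries. Support sets of constant size then give a nearly optimal prediction at any given query with high probability (Theorem~\ref{main}). To our knowledge, this is the first such guarantee that is uniform in the design, data size, and noise level.

Random shifts are familiar from geometric approximation schemes (Arora 1998), where costs add up and a thin margin carries little cost on average. Information does not add up in this way. Two nearby observations can reveal a derivative that neither reveals alone, and the optimal predictor may rely on large weights that nearly cancel. Our main technical contribution shows that random deletion is nevertheless harmless, because the cancellations can be repaired one scale at a time (Theorem~\ref{del}). The same result gives an almost linear time algorithm for a single prediction (Theorem~\ref{time}). Section~\ref{limits} shows that the guarantee can fail without the shift, and that it fails for the squared exponential kernel used by Ouyang and Low.

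\section{Background and Notations}
\paragraph{Modeling the Phenomenon.}
Let $f$ be a centered stationary GP on $\mathbb{R}^d$ with known covariance function $k$. The side of a local area is the unit of length, and distances between locations use the maximum norm. Write $\langle\xi\rangle\triangleq(1+|\xi|^2)^{1/2}$. We assume that the reproducing kernel Hilbert space of $k$ has norm $\|g\|^2=\int\omega(\xi)|\hat g(\xi)|^2d\xi$, where
\begin{equation}\label{kernel}
c\langle\xi\rangle^{2s}\le\omega(\xi)\le C\langle\xi\rangle^{2s},\qquad |\nabla\omega(\xi)|\le C\langle\xi\rangle^{2s-1},\qquad s>d/2 .
\end{equation}
This space is the Sobolev space $H^s$ with an equivalent norm. Every Mat\'ern kernel, with any length-scales and smoothness $\nu>0$, satisfies~\eqref{kernel} with $s=\nu+d/2$. The positive constants $c,C$ may change from line to line and depend only on $d$ and $k$, unless stated otherwise.

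A \emph{design} $\mathcal{D}$ is a finite list of locations $z_l$, with repetitions allowed. The measurement $y_l$ is $f(z_l)$ plus independent $\mathcal{N}(0,\sigma^2)$ noise, where $\sigma>0$. Let $v_\mathcal{D}(x)$ be the posterior variance of $f(x)$. It is the smallest mean squared error of any predictor of $f(x)$ from these data.

\paragraph{Predictors as Contrasts.}
Give the query the extra index $0$, so that $z_0=x$. A \emph{contrast} is a vector $\lambda=(\lambda_l)_{l\in\mathcal{D}\cup\{0\}}$. It acts on functions by $\lambda(g)\triangleq\sum_l\lambda_lg(z_l)$. Put
$$
\|\lambda\|_*\triangleq\sup_{\|g\|\le1}\lambda(g),\qquad
\risk(\lambda)\triangleq\|\lambda\|_*^2+\sigma^2\sum_{l\in\mathcal{D}}\lambda_l^2 .
$$
If $\lambda_0=1$, then $\risk(\lambda)$ is the mean squared error of the predictor $-\sum_{l\in\mathcal{D}}\lambda_ly_l$. For a function $\psi$, let $\psi\lambda$ be the contrast with entries $\psi(z_l)\lambda_l$. We use the standard formulas
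\begin{equation}\label{var}
v_\mathcal{D}(x)=\min_{\lambda_0=1}\risk(\lambda),\qquad
\frac1{v_\mathcal{D}(x)}=\min_{g(x)=1}\Big(\|g\|^2+\sigma^{-2}\sum_{l\in\mathcal{D}}g(z_l)^2\Big).
\end{equation}

\paragraph{Local Summaries.}
Let $K_{\mathcal{A}\mathcal{B}}$ be the noise-free covariance matrix between lists of locations $\mathcal{A}$ and $\mathcal{B}$.
\begin{defn}[Local Summary; Chen et al.\ 2015]\label{summary}
The local summary of the data at $\mathcal{D}_i$ on a support set $\mathcal{S}_i$ is the pair
$$
b_i\triangleq K_{\mathcal{S}_i\mathcal{D}_i}N_i^{-1}y_{\mathcal{D}_i},\qquad
\Psi_i\triangleq K_{\mathcal{S}_i\mathcal{D}_i}N_i^{-1}K_{\mathcal{D}_i\mathcal{S}_i},
$$
where $N_i\triangleq K_{\mathcal{D}_i\mathcal{D}_i}-K_{\mathcal{D}_i\mathcal{S}_i}K_{\mathcal{S}_i\mathcal{S}_i}^{-1}K_{\mathcal{S}_i\mathcal{D}_i}+\sigma^2I$.
\end{defn}
The summary determines the likelihood
$$
p(y_{\mathcal{D}_i}\mid f(\mathcal{S}_i))\propto\exp(b_i^\top u-u^\top\Psi_iu/2),\qquad u=K_{\mathcal{S}_i\mathcal{S}_i}^{-1}f(\mathcal{S}_i).
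$$

\section{GP-DDF with Randomly Shifted Local Areas}
\paragraph{Areas, Cores, and Fusion.}
Fix a margin $w\in(0,1/4)$ and positive integers $q$ and $R$.
\begin{defn}[Local Areas]\label{areas}
Given a shift $\tau\in[0,1)^d$, the local areas are $\Omega_i\triangleq\tau+i+[0,1)^d$ for $i\in\mathbb{Z}^d$. The \emph{core} of $\Omega_i$ consists of its points at distance more than $w$ from its boundary. Let $\mathcal{D}_i$ list the observations in this core. The support set $\mathcal{S}_i$ consists of the centers of the $q^d$ equal subcubes of $\Omega_i$.
\end{defn}
\begin{defn}[Fused Prediction]\label{fused}
For $x\in\Omega_i$, update the prior of $f$ with the likelihood
$$
p(y_{\mathcal{D}_i}\mid f)\prod_{0<|j-i|_\infty\le R}p(y_{\mathcal{D}_j}\mid f(\mathcal{S}_j)).
$$
The resulting mean and variance of $f(x)$ are denoted by $\hat\mu(x)$ and $\hat v(x)$.
\end{defn}
Agent $i$ thus uses its own data and the summaries of nearby areas. It treats $y_{\mathcal{D}_j}$ as independent of everything else given $f(\mathcal{S}_j)$, as the transfer mechanism of Ouyang and Low does. In their terms, each summary is transferred once, at prediction time, to the union of the nearby support sets.

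Two deterministic results control the effects of the range $R$ and the resolution $q$. Below, $\operatorname{MSE}(x)\triangleq\E(\hat\mu(x)-f(x))^2$ is computed under the true GP, for a fixed shift.
\begin{prop}\label{far}
If $\mathcal{D}'\subseteq\mathcal{D}$ contains every observation within distance $R$ of $x$, then $v_{\mathcal{D}'}(x)\le(1+C/R^2)\,v_\mathcal{D}(x)$.
\end{prop}
\begin{prop}\label{spec}
Let $x$ lie in the core of $\Omega_i$, and let $\mathcal{D}'$ be the union of the $\mathcal{D}_j$ with $|j-i|_\infty\le R$. If $0<\varepsilon<1/2$ and $q\ge C(R/(\varepsilon w))^C$, then
$$
(1-\varepsilon)\operatorname{MSE}(x)\le\hat v(x)\le(1+\varepsilon)\,v_{\mathcal{D}'}(x).
$$
\end{prop}
Appendices~\ref{Afar} and~\ref{Aspec} contain the proofs. Both use cutoff functions, in the manner of the Caccioppoli estimates behind hierarchical matrices (Bebendorf and Hackbusch 2003).

\medskip
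\noindent\textbf{Algorithm 1: GP-DDF with randomly shifted local areas.}
\begin{enumerate}
\item Draw one shift $\tau$ uniformly from $[0,1)^d$, independently of the data.
\item Each agent $i$ takes the observations in $\Omega_i$, discards those outside the core, and computes $(b_i,\Psi_i)$.
\item Each agent sends its summary to the agents within $R$ areas of it.
\item A query $x\in\Omega_i$ is answered by agent $i$ using Definition~\ref{fused}.
\end{enumerate}

\paragraph{Information Loss from Random Deletion.}
It remains to account for the discarded observations. The following result applies to any random set, however strongly its parts depend on each other.
\begin{thm}\label{del}
Assume~\eqref{kernel}, and fix $\mathcal{D}$, $\sigma$, $x$, and $w\in(0,1/2]$. Let $Z\subseteq\mathbb{R}^d$ be a random set that meets each closed axis-parallel cube of side $w$ with probability at most $p$. Let $\mathcal{D}\setminus Z$ be the design left after deleting the locations in $Z$. Then
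$$
\E\min\Big\{1,\ \frac{v_{\mathcal{D}\setminus Z}(x)}{v_\mathcal{D}(x)}-1\Big\}\le C\,p\,\exp\big(C\sqrt{\log(1/w)}\big).
$$
\end{thm}
The proof, in Appendix~\ref{Adel}, splits the optimal contrast into smooth pieces on a sequence of scales. When a piece is lost, we reweight its neighbors to restore its polynomial moments. The resulting change annihilates polynomials, so its cost is controlled locally, as in wavelet compression (Beylkin, Coifman, and Rokhlin 1991). Reweighting succeeds unless the lost pieces have a large total leverage score (cf.\ Spielman and Srivastava 2011). These scores sum to at most the number of moments, \emph{however many pieces there are}. Consecutive scales can therefore be far apart, so few scales are needed.

\medskip
\noindent\emph{Remark.} The bound is optimal up to the factor $\exp(C\sqrt{\log(1/w)})=w^{-o(1)}$. Deleting a single informative observation with probability $p$ already costs order $p$.

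\medskip
The margins of a randomly shifted grid have $p=O(w)$. This leads to our main result, proved in Appendix~\ref{Amain}.
\begin{thm}\label{main}
Assume~\eqref{kernel} and let $\varepsilon,\delta\in(0,1/2)$. There are parameters $w$, $q$, and $R\le C\varepsilon^{-1/2}$, depending only on $d,k,\varepsilon,\delta$, with
$$
|\mathcal{S}_i|=q^d\le C(\varepsilon\delta)^{-C},
$$
for which the following holds. For every design $\mathcal{D}$, noise variance $\sigma^2>0$, and query $x$, with probability at least $1-\delta$ over the shift, Algorithm~1 satisfies
\begin{equation}\label{goal}
\operatorname{MSE}(x)\le(1+\varepsilon)\,v_\mathcal{D}(x),\qquad
|\hat v(x)-v_\mathcal{D}(x)|\le\varepsilon\,v_\mathcal{D}(x).
\end{equation}
\end{thm}
The benchmark is the full GP given \emph{all} observations, including the discarded ones. If $\mu(x)$ is its posterior mean, the first inequality says that $\E(\hat\mu(x)-\mu(x))^2\le\varepsilon v_\mathcal{D}(x)$. Both bounds are relative, so they remain informative when the posterior variance is tiny. The summaries do not depend on the query. For any fixed distribution of queries, the expected fraction violating~\eqref{goal} is at most $\delta$.

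\paragraph{Time Efficiency.}
Theorem~\ref{del} also allows margins to be deleted at every level of a randomly shifted dyadic tree. Adjacent cells then become well separated, and a standard fast direct solver (Ambikasaran et al.\ 2016) applies with small ranks.
\begin{thm}\label{time}
Fix $d$, a Mat\'ern kernel, $\sigma>0$, and $\varepsilon,\delta\in(0,1/2)$. Given any $n$ observations and a query $x$, a randomized algorithm computes $\hat\mu(x)$ and $\hat v(x)$ that satisfy~\eqref{goal} with probability at least $1-\delta$. It uses $n\exp(O(\sqrt{\log n}))$ exact arithmetic operations and kernel evaluations.
\end{thm}
The algorithm and its analysis appear in Appendix~\ref{Atime}.

\section{Lower Bounds and Discussion}\label{limits}
In a \emph{scheme of size $m$}, each area sends at most $m$ bits, or at most $m$ linear combinations of its measurements. The encoding rule may depend on the area's own locations, the shift, the noise level, and the query. The predicting agent knows all locations, all messages, and the measurements in the area containing $x$. It may combine them in any way. Local summaries on support sets of size $m$ form such a scheme, since $\Psi_i$ depends only on locations.

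An \emph{instance} consists of a design, a noise variance, and a query. A scheme \emph{fails} on it if its mean squared error exceeds $(1+\varepsilon_0)v_\mathcal{D}(x)$.
\begin{thm}\label{lower}
Let $d\ge2$. For each kernel below there is $\varepsilon_0>0$ such that the following holds for every $m\ge1$ and every scheme of size $m$.
\begin{enumerate}
\item[(a)] Let $k$ be an isotropic Mat\'ern kernel with $\nu>1$. For any fixed shift, the scheme fails on some instance. For a uniform shift, it fails on some instance with probability at least $cm^{-C}$.
\item[(b)] Let $k(z)=\exp(-|z|^2/2)$. For a uniform shift, the scheme fails on some instance with probability at least $1/2$.
\end{enumerate}
\end{thm}
Appendix~\ref{Alower} gives the proof, which is a Gaussian form of the index argument of one-way communication (Kremer, Nisan, and Ron 1999). The instances have small noise, depending on $m$. Part (a) uses the fact that a close pair of observations reveals a derivative, as in the examples of Stein (2011).

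\paragraph{Role of the Assumptions.}
By (a), Theorem~\ref{main} needs both the randomness and the polynomial dependence on $1/\delta$. The same instances defeat bounded summaries when two agents in one area summarize their data separately. The assumption that each area's data are pooled therefore cannot simply be removed. By (b), the theorem does not extend to the squared exponential kernel, which adds to the concerns of Karvonen and Oates (2026) about that kernel.

\paragraph{Limitations.}
The guarantees hold for each query with high probability, not for all queries at once. They assume a correctly specified model and a design that is independent of the shift and of the measurements. The constants depend on the ratio of the length-scales to the side of an area. We have not optimized the exponent in Theorem~\ref{main}, and we report no experiments, so our parameter choices are not practical recommendations.

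\section{Conclusion}
For Mat\'ern fields with data pooled by area, a random shift of the areas lets summaries of constant size match the full GP at any given query, with high probability and to any fixed relative accuracy. The reason is that kriging tolerates the deletion of a thin random set on every design. The optimal dependence of the support size on $\varepsilon$ and $\delta$ remains open.

\section*{References}
\begin{small}
\begin{list}{}{\leftmargin1em\itemindent-1em\itemsep0pt}
\item Ambikasaran, S.; Foreman-Mackey, D.; Greengard, L.; Hogg, D.; and O'Neil, M. 2016. Fast direct methods for Gaussian processes. \emph{IEEE TPAMI} 38.
\item Arora, Sanjeev. 1998. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. \emph{J. ACM} 45.
\item Arora, Samanyu, and Geoga, C. 2026. Fast and accurate conditioning for large-scale Gaussian process prediction problems. arXiv:2605.02574.
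\item Bebendorf, M., and Hackbusch, W. 2003. Existence of $\mathcal{H}$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients. \emph{Numer. Math.} 95.
\item Beylkin, G.; Coifman, R.; and Rokhlin, V. 1991. Fast wavelet transforms and numerical algorithms I. \emph{Comm. Pure Appl. Math.} 44.
\item Burt, D.; Rasmussen, C.; and van der Wilk, M. 2020. Convergence of sparse variational inference in Gaussian processes regression. \emph{JMLR} 21.
\item Calandriello, D.; Lazaric, A.; and Valko, M. 2017. Distributed adaptive sampling for kernel matrix approximation. \emph{AISTATS}.
\item Chen, J.; Low, K. H.; Yao, Y.; and Jaillet, P. 2015. Gaussian process decentralized data fusion and active sensing for spatiotemporal traffic modeling and prediction in mobility-on-demand systems. \emph{IEEE T-ASE} 12.
\item Dupont, T., and Scott, R. 1980. Polynomial approximation of functions in Sobolev spaces. \emph{Math. Comp.} 34.
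\item Hadji, A.; Hesselink, T.; and Szab\'o, B. 2022. Optimal recovery and uncertainty quantification for distributed Gaussian process regression. arXiv:2205.03150.
\item Karvonen, T., and Oates, C. 2026. Why not to use the Gaussian kernel. arXiv:2608.26974.
\item Kremer, I.; Nisan, N.; and Ron, D. 1999. On randomized one-round communication complexity. \emph{Comput. Complexity} 8.
\item Nabarro, S.; van der Wilk, M.; and Davison, A. 2026. A distributed Gaussian process model for multi-robot mapping. arXiv:2603.07351.
\item Ouyang, R., and Low, K. H. 2017. Gaussian process decentralized data fusion meets transfer learning in large-scale distributed cooperative perception. arXiv:1711.06064.
\item Qui\~nonero-Candela, J., and Rasmussen, C. 2005. A unifying view of sparse approximate Gaussian process regression. \emph{JMLR} 6.
\item Sch\"afer, F.; Sullivan, T.; and Owhadi, H. 2021. Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity. \emph{Multiscale Model. Simul.} 19.
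\item Snelson, E., and Ghahramani, Z. 2007. Local and global sparse Gaussian process approximations. \emph{AISTATS}.
\item Spielman, D., and Srivastava, N. 2011. Graph sparsification by effective resistances. \emph{SIAM J. Comput.} 40.
\item Stein, M. 2002. The screening effect in kriging. \emph{Ann. Statist.} 30.
\item Stein, M. 2011. When does the screening effect hold? \emph{Ann. Statist.} 39.
\item Szab\'o, B.; Hadji, A.; and van der Vaart, A. 2023. Adaptation using spatially distributed Gaussian processes. arXiv:2312.14130.
\item Tresp, V. 2000. A Bayesian committee machine. \emph{Neural Comput.} 12.
\item Zhu, Y., and Lafferty, J. 2018. Distributed nonparametric regression under communication constraints. arXiv:1803.01302.
\end{list}
\end{small}

\appendix
\section{Proof of Proposition~\ref{far}}\label{Afar}
Let $\langle\cdot,\cdot\rangle$ be the inner product of $\|\cdot\|$. For a real smooth function $\chi$, define
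$$
B_\chi(g,g')\triangleq\langle\chi g,g'\rangle-\langle g,\chi g'\rangle .
$$
Note that $B_{1-\chi}=-B_\chi$.
\begin{lem}\label{comm}
Let $\chi$ be smooth and compactly supported, and put $[\chi]\triangleq\int|\hat\chi(\zeta)|\,|\zeta|\langle\zeta\rangle^sd\zeta$. Then
$$
|B_\chi(g,g')|\le C[\chi]\,\|g\|_{H^{s-1/2}}\|g'\|_{H^{s-1/2}} .
$$
\end{lem}
\emph{Proof.} Up to a constant factor, $B_\chi(g,g')$ equals
$$
\iint\hat\chi(\xi-\xi')\,(\omega(\xi)-\omega(\xi'))\,\hat g(\xi')\,\overline{\hat g'(\xi)}\,d\xi\,d\xi' .
$$
By~\eqref{kernel}, the mean value theorem, and $\langle\xi\rangle\le\sqrt2\langle\xi'\rangle\langle\xi-\xi'\rangle$,
$$
|\omega(\xi)-\omega(\xi')|\le C|\xi-\xi'|\langle\xi-\xi'\rangle^{s}\langle\xi\rangle^{s-1/2}\langle\xi'\rangle^{s-1/2}.
$$
Young's convolution inequality finishes the proof. $\Box$

\medskip
Let $Q(g,g')\triangleq\langle g,g'\rangle+\sigma^{-2}\sum_{l\in\mathcal{D}'}g(z_l)g'(z_l)$ and $Q(g)\triangleq Q(g,g)$. Let $u$ minimize $Q$ subject to $u(x)=1$. Then $Q(u)=1/v_{\mathcal{D}'}(x)$, and $Q(u,g)=0$ whenever $g(x)=0$.

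Dilate a fixed cutoff to obtain $\chi$ supported within distance $R$ of $x$, with $\chi(x)=1$ and $[\chi]\le C/R$. Put $u'\triangleq(1-\chi)u$. Since $Q(u,(1-\chi)u')=0$ and the data terms cancel,
$$
Q(u')=B_{1-\chi}(u,u')\le(C/R)\sqrt{Q(u)Q(u')} .
$$
Also $Q(u,u')=0$, so $Q(\chi u)=Q(u)+Q(u')\le(1+C/R^2)Q(u)$. The function $\chi u$ equals $1$ at $x$ and vanishes on $\mathcal{D}\setminus\mathcal{D}'$. By~\eqref{var}, $1/v_\mathcal{D}(x)\le Q(\chi u)$, which proves the claim. $\Box$

\section{Proof of Proposition~\ref{spec}}\label{Aspec}
For each area, choose smooth cutoffs $\chi_j$ and $\vartheta_j$ supported in its interior, with $\chi_j=1$ on the core and $\vartheta_j=1$ on $\supp\chi_j$. Their derivatives of each order $a$ can be taken to be $O(w^{-a})$. Their multiplier norms on $H^s$, and $[\chi_j]$, are then at most $Cw^{-C}$.

\paragraph{Functions vanishing on a support set.}
If $g$ vanishes on $\mathcal{S}_j$, the embedding of $H^s$ in a H\"older space gives $\sup_{\Omega_j}|g|\le Cq^{-c}\|g\|$. Interpolation between $L^2$ and $H^s$ yields $\|\vartheta_jg\|_{H^{s-1/2}}\le Cw^{-C}q^{-c}\|g\|$. Since $\chi_j(1-\vartheta_j)=0$,
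$$
B_{\chi_j}(g,g')=B_{\chi_j}(\vartheta_jg,g')+B_{\chi_j}((1-\vartheta_j)g,\vartheta_jg').
$$
By Lemma~\ref{comm}, whenever both $g$ and $g'$ vanish on $\mathcal{S}_j$,
\begin{equation}\label{small}
|B_{\chi_j}(g,g')|\le\eta\|g\|\|g'\|,\qquad\eta\triangleq Cw^{-C}q^{-c}.
\end{equation}

\paragraph{Residuals are nearly local.}
Identify each finitely supported measure with its representer in the Hilbert space. Let $\lambda$ be a contrast on $\mathcal{D}'\cup\{0\}$. Its part in area $j$ is $\lambda^j\triangleq\chi_j\lambda$, so $\|\lambda^j\|\le Cw^{-C}\|\lambda\|_*$. For $j\ne i$, let $P_j$ be the orthogonal projection onto the measures on $\mathcal{S}_j$, and let $P_i$ be the identity. Put $r_j\triangleq\lambda^j-P_j\lambda^j$.

For $j\ne i$, the function $r_j$ vanishes on $\mathcal{S}_j$. The function $(1-\chi_j)^2r_j$ vanishes on both $\mathcal{S}_j$ and the core, so it is orthogonal to $r_j$. Hence
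$$
\|(1-\chi_j)r_j\|^2=-B_{\chi_j}(r_j,(1-\chi_j)r_j),
$$
and~\eqref{small} gives $\|(1-\chi_j)r_j\|\le\eta\|\lambda^j\|$. For every finitely supported measure $\pi$ outside $\Omega_j$, it follows that
\begin{equation}\label{leak}
|\langle r_j,\pi\rangle|=|\pi((1-\chi_j)r_j)|\le\eta\|\lambda^j\|\|\pi\| .
\end{equation}
This also holds for $j=i$, since $r_i=0$.

\paragraph{Comparison of risks.}
Definition~\ref{fused} is exact inference in a surrogate model. In it, each area $j\ne i$ observes $\E[f\mid f(\mathcal{S}_j)]$ plus an independent copy of the residual field, plus noise. The risk of $\lambda$ in that model is
$$
\widehat{\risk}(\lambda)=\sum_j\|\lambda^j\|^2+\sum_{j\ne j'}\langle P_j\lambda^j,P_{j'}\lambda^{j'}\rangle+\sigma^2\sum_{l\in\mathcal{D}'}\lambda_l^2 .
$$
The true risk has $\langle\lambda^j,\lambda^{j'}\rangle$ in the middle sum. Each such term differs from its surrogate by $\langle r_j,\lambda^{j'}\rangle+\langle P_j\lambda^j,r_{j'}\rangle$. By~\eqref{leak} and the assumption on $q$,
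$$
|\widehat{\risk}(\lambda)-\risk(\lambda)|\le2\eta\Big(\sum_j\|\lambda^j\|\Big)^2\le C\eta R^{2d}w^{-C}\|\lambda\|_*^2\le\varepsilon\risk(\lambda).
$$
The fused predictor minimizes $\widehat{\risk}$ subject to $\lambda_0=1$. The minimum is $\hat v(x)$, and the true risk of the minimizer is $\operatorname{MSE}(x)$. Both inequalities follow. $\Box$

\section{Proof of Theorem~\ref{del}}\label{Adel}
Write $v\triangleq v_\mathcal{D}(x)>0$, and let $\lambda$ be the optimal contrast in~\eqref{var}. Set $\sigma_0^2\triangleq v$ and $\sigma_l^2\triangleq\sigma^2$ for $l\in\mathcal{D}$. For any contrast $\pi$, define
$$
\risk_+(\pi)\triangleq\|\pi\|_*^2+\sum_{l\in\mathcal{D}\cup\{0\}}\sigma_l^2\pi_l^2=\risk(\pi)+v\pi_0^2 .
$$
Thus $\risk_+(\lambda)=2v$. We construct a random function $\psi$ that vanishes on $Z$ and satisfies
\begin{equation}\label{target}
\E X\le Cp\exp\big(C\sqrt{\log(1/w)}\big),\qquad X\triangleq\risk_+((\psi-1)\lambda)/v .
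\end{equation}

This implies the theorem. If $X\le1/4$, then $\psi(x)\ge1/2$, and $\lambda'\triangleq\psi\lambda/\psi(x)$ is a contrast on the remaining data with $\lambda'_0=1$. Moreover,
$$
\lambda'-\lambda=\frac{(\psi-1)\lambda-(\psi(x)-1)\lambda}{\psi(x)}
$$
has risk at most $8Xv$. By optimality of $\lambda$, we have $\risk(\lambda')=v+\risk(\lambda'-\lambda)\le(1+8X)v$. The minimum in the theorem is therefore at most $8X$, and this is also true when $X>1/4$.

\paragraph{Step 1: Bumps.}
Let
$$
J\triangleq\big\lceil\sqrt{\log(1/w)}\,\big\rceil,\qquad L\triangleq\big\lceil\exp\sqrt{\log(1/w)}\,\big\rceil,\qquad h_j\triangleq L^{-j},
$$
so that $h_J\le w$. No constant $C$ below depends on $L$ or $J$.

Let $\Phi$ be the tensor product cardinal B-spline of order $r\triangleq\lceil s\rceil+2$. It is of class $C^{\lceil s\rceil}$ and has support $[0,r]^d$. The \emph{bumps} of level $j$ are the functions $\Phi(\cdot/h_j-i)$ for $i\in\mathbb{Z}^d$. They are nonnegative and sum to $1$. The refinement relation for B-splines writes each bump $\varphi$ in terms of at most $(rL)^d$ bumps $\varphi'$ of the next level, called its \emph{children}:
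$$
\varphi=\sum_{\varphi'}a_{\varphi\varphi'}\varphi',\qquad a_{\varphi\varphi'}\ge0,\qquad\sum_\varphi a_{\varphi\varphi'}=1 .
$$
A child's support lies in that of its parent, so each bump has at most $(r+1)^d$ parents.

Define the rescaled norm
$$
\|g\|_{(j)}^2\triangleq\int(h_j^{-2s}+|\xi|^{2s})|\hat g(\xi)|^2d\xi .
$$
It increases with $j$, and $\|g\|_{(0)}$ is equivalent to $\|g\|$. We need three standard estimates. If $\varphi$ ranges over level $j$ and $g_\varphi$ is supported in $\supp\varphi$, then
\begin{equation}\label{glue}
\Big\|\sum_\varphi g_\varphi\Big\|_{(j)}^2\le C\sum_\varphi\|g_\varphi\|_{(j)}^2 .
\end{equation}
At level $0$,
\begin{equation}\label{top}
\sum_\varphi\|\varphi g\|_{(0)}^2\le C\|g\|^2 .
\end{equation}
To see these, rescale to $h_j=1$ and fix a smooth cutoff $\vartheta$ equal to $1$ on $[0,r]^d$. The maps $(g_i)\mapsto\sum_i\vartheta(\cdot-i)g_i$ and $g\mapsto(\Phi(\cdot-i)g)_i$ are bounded between $\ell^2(H^a)$ and $H^a$ for $a=0$ and $a=\lceil s\rceil$, by the Leibniz rule. Interpolation gives $a=s$.

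Let $\mathcal{P}$ be the space of polynomials of degree less than $\lceil s\rceil$, and let $\kappa\triangleq\dim\mathcal{P}$. The third estimate says that, for $g\in H^s$ and each level $j$, there are $P_\varphi\in\mathcal{P}$ with
\begin{equation}\label{BH}
\sum_{\varphi\text{ of level }j}\ \sum_{\varphi'\text{ child of }\varphi}\|\varphi'(g-P_\varphi)\|_{(j+1)}^2\le CL^C\|g\|^2 .
\end{equation}
Indeed, on $U=(-1,r+1)^d$ the Bramble--Hilbert lemma states that $\inf_{P\in\mathcal{P}}\|g-P\|_{H^s(U)}\le C|g|_{H^s(U)}$, where the right side is the top-order Sobolev or Slobodeckij seminorm (Dupont and Scott 1980). Apply it on the scaled copy of $U$ around each bump. Multiplying by a child, passing from $\|\cdot\|_{(j)}$ to $\|\cdot\|_{(j+1)}$, and summing over children each cost a fixed power of $L$. The squared local seminorms sum to at most $C\|g\|^2$ by bounded overlap.

\paragraph{Step 2: Energies.}
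For a bump $\varphi$ of level $j$, define
$$
E_\varphi\triangleq\sup\{\lambda(g)^2:\ \supp g\subseteq\supp\varphi,\ \|g\|_{(j)}\le1\}+\sum_{l:\,z_l\in\supp\varphi}\sigma_l^2\lambda_l^2 .
$$
Only finitely many bumps of each level have positive energy. We claim that
\begin{equation}\label{energy}
\sum_{\varphi\text{ of level }j}E_\varphi\le Cv,\qquad
\sum_{\varphi'\text{ child of }\varphi}E_{\varphi'}\le CE_\varphi .
\end{equation}
For the noise terms, this follows from bounded overlap. For the suprema, take any family of bumps of one level $j$. For each bump choose an extremal function $g_\varphi$, scaled so that $\lambda(g_\varphi)$ and $\|g_\varphi\|_{(j)}^2$ both equal its supremum. If the suprema sum to $A$, then $g\triangleq\sum g_\varphi$ has $\lambda(g)=A$ and, by~\eqref{glue}, $\|g\|_{(j)}^2\le CA$. Since the coarser norms are smaller, testing $\lambda$ against $g$ proves both inequalities.

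\paragraph{Step 3: Bad bumps.}
Let $M_\varphi\in\mathbb{R}^\kappa$ be the moment vector $P\mapsto\lambda(\varphi P)$, in a fixed basis of $\mathcal{P}$. It is zero if $E_\varphi=0$. Put $u_\varphi\triangleq M_\varphi/\sqrt{E_\varphi}$, with $u_\varphi\triangleq0$ in that case. For a parent $\varphi$ and its children $\varphi'$, define
$$
G_\varphi\triangleq\sum_{\varphi'}u_{\varphi'}u_{\varphi'}^\top,\qquad
\ell_{\varphi\varphi'}\triangleq u_{\varphi'}^\top G_\varphi^+u_{\varphi'},
$$
where $+$ denotes the pseudoinverse. These leverage scores do not depend on $Z$, and $\sum_{\varphi'}\ell_{\varphi\varphi'}\le\kappa$.

A bump of level $J$ is \emph{bad} if its support meets $Z$. This has probability at most $r^dp$. A bump of level $j<J$ is bad if the scores of its bad children sum to more than $1/2$. All other bumps are \emph{good}. By Markov's inequality, the largest probability of being bad grows by a factor of at most $2\kappa$ per level. Let $\mathcal{B}$ be the total energy of all bad bumps of levels $0,\dots,J$. By~\eqref{energy},
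\begin{equation}\label{bad}
\E\mathcal{B}\le C(J+1)(2\kappa)^Jp\,v .
\end{equation}

\paragraph{Step 4: Repairing one bump.}
Let $\varphi$ be good and of level less than $J$, and let $\beta_\varphi$ be the total energy of its bad children. There are numbers $t_{\varphi\varphi'}$, indexed by its children, such that
\begin{equation}\label{repair}
t_{\varphi\varphi'}=-a_{\varphi\varphi'}\ \text{ for bad }\varphi',\qquad
\sum_{\varphi'}t_{\varphi\varphi'}M_{\varphi'}=0,\qquad
\sum_{\varphi'}t_{\varphi\varphi'}^2E_{\varphi'}\le3\beta_\varphi .
\end{equation}
To find them, let $G$ be the part of $G_\varphi$ contributed by good children. After whitening by $G_\varphi$ on its range, the bad children contribute a positive semidefinite matrix of trace at most $1/2$. Hence $G_\varphi/2\preceq G\preceq G_\varphi$.

The vector $M\triangleq\sum_{\varphi'\text{ bad}}a_{\varphi\varphi'}\sqrt{E_{\varphi'}}\,u_{\varphi'}$ lies in the common range of these matrices. It satisfies $M^\top G_\varphi^+M\le\beta_\varphi$, because $a_{\varphi\varphi'}\le1$. For good children of positive energy, set $t_{\varphi\varphi'}\triangleq u_{\varphi'}^\top G^+M/\sqrt{E_{\varphi'}}$, and set it to zero for the other good children. The good children then contribute $M$ to the first sum in~\eqref{repair}, and $M^\top G^+M\le2\beta_\varphi$ to the second. The bad children contribute $-M$ and at most $\beta_\varphi$.

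\paragraph{Step 5: Repairing all scales.}
We build functions $\psi_j=\sum c_\varphi\varphi$, where the sum is over level $j$ and $c_\varphi=0$ for every bad bump. At level $0$, give each good bump the coefficient $1$. Then define
$$
\psi_{j+1}\triangleq\psi_j+\Delta_j,\qquad
\Delta_j\triangleq\sum_{\varphi\text{ good of level }j}c_\varphi\sum_{\varphi'}t_{\varphi\varphi'}\varphi' .
$$
The new coefficients are $c_{\varphi'}=\sum_{\varphi\text{ good}}c_\varphi(a_{\varphi\varphi'}+t_{\varphi\varphi'})$, which vanish for bad $\varphi'$. In particular, $\psi\triangleq\psi_J$ vanishes on $Z$.

With $\varphi$ ranging over level $j$, put
$$
W_j\triangleq\sum_\varphi(c_\varphi-1)^2E_\varphi,\qquad
U_j\triangleq\sum_{\varphi\text{ good}}c_\varphi^2\sum_{\varphi'}t_{\varphi\varphi'}^2E_{\varphi'} .
$$
Then $W_0\le\mathcal{B}$. We have $c_\varphi^2\le2+2(c_\varphi-1)^2$, $\sum_\varphi\beta_\varphi\le C\mathcal{B}$, and $\beta_\varphi\le CE_\varphi$. So~\eqref{repair} gives $U_j\le C(\mathcal{B}+W_j)$. Also,
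$$
c_{\varphi'}-1=\sum_\varphi(c_\varphi-1)a_{\varphi\varphi'}+\sum_{\varphi\text{ good}}c_\varphi t_{\varphi\varphi'} .
$$
The bounded number of parents and~\eqref{energy} give $W_{j+1}\le C(W_j+U_j)$. By induction, $U_j\le C^J\mathcal{B}$ for all $j<J$.

\paragraph{Step 6: The cost.}
By the moment condition in~\eqref{repair}, for $g\in H^s$,
$$
(\Delta_j\lambda)(g)=\sum_{\varphi\text{ good}}\sum_{\varphi'}c_\varphi t_{\varphi\varphi'}\,\lambda\big(\varphi'(g-P_\varphi)\big).
$$
The last factor is at most $\sqrt{E_{\varphi'}}\,\|\varphi'(g-P_\varphi)\|_{(j+1)}$ in absolute value. The Cauchy--Schwarz inequality and~\eqref{BH} give $\|\Delta_j\lambda\|_*^2\le CL^CU_j$. At any location only boundedly many terms of $\Delta_j$ are nonzero, so the noise part of $\risk_+(\Delta_j\lambda)$ is at most $CU_j$. In the same way, \eqref{top} gives $\risk_+((\psi_0-1)\lambda)\le C\mathcal{B}$. By the triangle inequality for $\sqrt{\risk_+}$,
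$$
\risk_+((\psi-1)\lambda)\le C(J+1)^2L^CC^J\mathcal{B}.
$$
Now apply~\eqref{bad}. Both $J$ and $\log L$ are $O(\sqrt{\log(1/w)})$, so~\eqref{target} follows. $\Box$

\section{Proof of Theorem~\ref{main}}\label{Amain}
Put $\varepsilon'\triangleq\varepsilon/10$, and let $Z$ be the complement of the cores. A cube of side $w$ meets $Z$ with probability at most $3dw$. The bound of Theorem~\ref{del} is then at most $C\sqrt w$. Choose $w=c(\varepsilon\delta)^2$. By Markov's inequality, with probability at least $1-\delta$, both $x\notin Z$ and $v_{\mathcal{D}\setminus Z}(x)\le(1+\varepsilon')v_\mathcal{D}(x)$.

Assume this event, and let $\mathcal{D}'$ be as in Proposition~\ref{spec}. It contains every observation of $\mathcal{D}\setminus Z$ within distance $R$ of $x$. For $R=\lceil C\varepsilon^{-1/2}\rceil$, Proposition~\ref{far} gives $v_{\mathcal{D}'}(x)\le(1+\varepsilon')^2v_\mathcal{D}(x)$. Take the smallest $q$ allowed by Proposition~\ref{spec} for accuracy $\varepsilon'$. It is polynomial in $1/(\varepsilon\delta)$, and
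$$
(1-\varepsilon')v_\mathcal{D}(x)\le(1-\varepsilon')\operatorname{MSE}(x)\le\hat v(x)\le(1+\varepsilon')^3v_\mathcal{D}(x).
$$
This implies~\eqref{goal}. $\Box$

\section{Proof of Theorem~\ref{time}}\label{Atime}
Here constants may also depend on $\sigma,\varepsilon,\delta$. We may assume that $n$ is large, since otherwise exact inference suffices. Put $\varepsilon'\triangleq\varepsilon/10$. By Proposition~\ref{far}, keeping only the observations within a constant distance of $x$ costs a factor of at most $1+\varepsilon'$.

\paragraph{Required precision.}
Taking $g=k(\cdot-x)/k(0)$ in~\eqref{var} shows that the posterior variance is at least $c/n$. The risk of any contrast is thus at least $(c/n)\lambda_0^2$, and it is also at least $\sigma^2\sum_{l\ne0}\lambda_l^2$. So the matrix of the quadratic form $\risk$ is at least $(c/n)I$. A symmetric perturbation with entries at most $\eta\triangleq c'n^{-2}$, for small enough $c'$, changes every risk by a factor within $1\pm\varepsilon'$. By H\"older continuity of $k$, there is $H=O(\log n)$ such that $|k(z-z')-k(0)|\le\eta$ within any cube of side $2^{-H}$.

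\paragraph{Deletion.}
Draw a uniform shift and subdivide the areas dyadically. Let $Z$ contain the points within $\theta2^{-j}$ of the boundary of a cell of side $2^{-j}$, for any $0\le j\le H$. A cube of side $w\triangleq\theta2^{-H}$ meets $Z$ with probability at most $3d(H+1)\theta$. Take $\theta\triangleq\exp(-C'\sqrt{\log n})$. For large $n$ we have $\theta\ge1/n$, so $\log(1/w)\le C\log n$ with $C$ independent of $C'$. For large enough $C'$, the bound of Theorem~\ref{del} tends to zero. With probability at least $1-\delta$, therefore, $x\notin Z$ and deleting $Z$ costs a factor of at most $1+\varepsilon'$. If $x\in Z$, the algorithm stops and returns the prior.

\paragraph{Low ranks.}
Split the remaining locations, including $x$, along cell boundaries, one coordinate at a time. This gives a binary tree of depth $O(\log n)$ with $O(n\log n)$ nonempty nodes. At a node whose box has diameter $h$, the two groups are at distance at least $c\theta h$. Cover the first group by $O(\theta^{-d})$ cubes whose side is a small constant multiple of $\theta h$.

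The Mat\'ern profile $t^\nu K_\nu(t)$ is holomorphic and bounded in the sector $|\arg t|<\pi/4$. For $z'$ in the second group, $k(\cdot-z')$ thus has a bounded holomorphic extension to a fixed rescaled polyellipse around each cube. Tensor Chebyshev interpolation of degree $O(\log n)$ approximates it within $\eta$. This gives an explicit factorization of the off-diagonal block, with entrywise error $\eta$ and rank
$$
\rho=O\big((\theta^{-1}\log n)^d\big)=\exp(O(\sqrt{\log n})).
$$
Use its transpose for the opposite block, and replace $k$ by $k(0)$ within each leaf. Let $A$ be the resulting approximation to the risk matrix.

\paragraph{Solution.}
Every principal submatrix of $A$ is positive definite. A leaf block is $\sigma^2I$ plus a matrix of rank at most $2$. Every other node's block is the direct sum of its children's blocks plus a matrix of rank at most $2\rho$. Solve $Au=e_0$ by applying the Woodbury identity recursively, where $e_0$ is the coordinate vector of the query. Each node handles $O(\rho\log n)$ right-hand sides, so the total cost is $n\operatorname{poly}(\rho,\log n)$.

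The contrast $u/u_0$ minimizes the approximate risk subject to $\lambda_0=1$. Return its predictor and $\hat v(x)\triangleq1/u_0$. The last display of Appendix~\ref{Amain} holds again, which proves~\eqref{goal}. $\Box$

\section{Proof of Theorem~\ref{lower}}\label{Alower}
\begin{lem}\label{index}
Let $\alpha$ be a standard Gaussian vector in $\mathbb{R}^M$, with $M=16m$, independent of a $\sigma$-field $\mathcal{G}$. Suppose that, given $\mathcal{G}$, the message $T$ is a function of $\alpha$ that either takes at most $2^{2m}$ values or is affine with values in $\mathbb{R}^{2m}$. Then, for at least half of the indices $j$, every estimator of $\alpha_j$ from $(T,\mathcal{G})$ has mean squared error at least $1/2$.
\end{lem}
\emph{Proof.} Put $\bar\alpha\triangleq\E[\alpha\mid T,\mathcal{G}]$. In the affine case, $\bar\alpha$ is a projection of rank at most $2m$ applied to $\alpha$. In the other case, use the fact that a standard Gaussian vector conditioned on an event of probability $\pi$ has a mean of squared norm at most $2\log(1/\pi)$, and average over the messages. Either way, $\E|\bar\alpha|^2\le4m$. So $\E\bar\alpha_j^2\le1/2$ for at least half of the indices. The least mean squared error is $1-\E\bar\alpha_j^2$. $\Box$

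\medskip
In both parts, $M\triangleq16m$. The excess mean squared error of a predictor equals its squared $L^2$ distance from the full posterior mean.

\paragraph{Part (a).}
Let $x\triangleq e_d/2$ and $z_l\triangleq(l/M)e_1$ for $1\le l\le M$. Design $j$ consists of these $M$ locations and the extra location $z_j+\eta e_d$, where $\eta<1/2$. The noise level is $\sigma=\eta$. Write the measurements as $y_l=f(z_l)+\eta\alpha_l$ and $y'=f(z_j+\eta e_d)+\eta\alpha'$.

Since $\nu>1$, functions in $H^s$ have H\"older continuous gradients. So $y_l$ and $(y'-y_j)/\eta$ are within $C\eta^c$ in $L^2$ of, respectively, $f(z_l)$ and
$$
V_j\triangleq\partial_df(z_j)+\alpha'-\alpha_j .
$$
By reflection symmetry, $V_j$ is independent of all the $f(z_l)$. Testing against disjoint bumps of radius $1/(3M)$ shows that the covariance matrix of the $f(z_l)$ is at least $cM^{-C}I$. The orthogonal projections onto the spans of the two families therefore differ by at most $CM^C\eta^c$. Up to an $L^2$ error of this order, the posterior mean for design $j$ is
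$$
\E[f(x)\mid f(z_1),\dots,f(z_M)]+\beta_jV_j,\qquad
\beta_j\triangleq\frac{\operatorname{cov}(f(x),\partial_df(z_j))}{\operatorname{var}V_j}.
$$
The Mat\'ern profile has a strictly negative derivative away from zero, so $\beta_j\ge\beta$ for a constant $\beta>0$. Choose $\eta=cM^{-C}$ so that the error is at most $\beta/4$.

Suppose that an area boundary lies strictly between the heights $0$ and $\eta$. The $z_l$ then occupy at most two areas, which contain neither $x$ nor the extra location. Their joint message $T$ does not depend on $j$. All other data are measurable with respect to $\mathcal{G}\triangleq\sigma(f,\alpha')$. By Lemma~\ref{index}, for at least half of the designs the excess error is at least $\beta^2(2^{-1/2}-1/4)^2>\beta^2/5$. Since $v_\mathcal{D}(x)\le k(0)$, the scheme fails with $\varepsilon_0\triangleq\beta^2/(5k(0))$.

For a fixed shift, translate the instance so that this boundary event occurs. For a uniform shift, the event has probability $\eta$. Averaging over $j$ gives a design on which the scheme fails with probability at least $\eta/2$.

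\paragraph{Part (b).}
It suffices to use the first two coordinates. Expanding $e^{tt'}$ in the kernel gives the representation
$$
f(t,u)=e^{-t^2/2}\sum_{l\ge0}\frac{t^l}{\sqrt{l!}}f_l(u),
$$
where the $f_l$ are independent one-dimensional squared exponential GPs. For $1\le j\le M$, design $j$ has two clusters:
$$
\{(l\eta,2):0\le l\le M\}\qquad\text{and}\qquad\{(l\eta,(l\eta)^j/\sqrt{j!}):0\le l\le j\}.
$$
The query is $x=(0,u_0)$, with $u_0\in(0,1/2)$ chosen below. For small $\eta$ and every shift, the first cluster occupies at most two areas. They contain neither $x$ nor any point of the second cluster.

Multiply the measurements by $e^{t^2/2}$ and take scaled divided differences in $t$ within each cluster. These are invertible linear operations. Let $\eta\to0$, with $\sigma\to0$ sufficiently fast. The transformed clusters converge in $L^2$ to
$$
Y\triangleq(f_0(2),\dots,f_M(2)),\qquad
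Y'_j\triangleq\big(f_0(0),\dots,f_{j-1}(0),\ f_j(0)+f_0'(0)\big).
$$

Consider first this limiting model. With $\rho\triangleq e^{-2}$, write $f_l(2)=\rho f_l(0)+\sqrt{1-\rho^2}\,\alpha_l$ for $1\le l\le M$. Let $\mathcal{G}$ be generated by $f_0$ and all the $f_l(0)$. Then $\alpha$ is standard Gaussian and independent of $\mathcal{G}$, while $Y'_j$ is $\mathcal{G}$-measurable. The posterior mean of $f(x)=f_0(u_0)$ is its regression on
$$
f_0(0),\qquad f_0(2),\qquad f_0'(0)+f_j(0)-\rho f_j(2).
$$
The coefficient $\beta$ of the last variable does not depend on $j$ or $M$. It is a positive multiple of $\operatorname{cov}(f_0(u_0),f_0'(0)\mid f_0(0),f_0(2))$. As a function of $u_0$, this covariance has a positive derivative at zero, so we can choose $u_0$ with $\beta\ne0$.

The posterior mean is thus a $\mathcal{G}$-measurable variable plus $\beta'\alpha_j$, where $\beta'\triangleq-\beta\rho\sqrt{1-\rho^2}\ne0$. By Lemma~\ref{index}, every scheme has mean squared error at least $v_\infty+\beta'^2/2$ for at least half of the indices $j$. Here $v_\infty\le1$ is the posterior variance in the limiting model.

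It remains to pass to $\eta>0$. For each $j$, the joint covariance $\Sigma_\eta$ of the transformed data and $f(x)$ converges to the nonsingular covariance $\Sigma$ of $(Y,Y'_j,f(x))$. Hence $\Sigma_\eta\succeq\gamma_\eta^2\Sigma$ for all $j$, with some $\gamma_\eta\to1$. The density of $\mathcal{N}(0,\Sigma_\eta)$ is then everywhere at least $1-o(1)$ times that of $\mathcal{N}(0,\gamma_\eta^2\Sigma)$. The class of schemes is invariant under rescaling. The lower bound therefore persists up to a factor $1-o(1)$, uniformly over schemes and shifts, while $v_\mathcal{D}(x)\to v_\infty$.

Take $\varepsilon_0\triangleq\beta'^2/4$ and $\eta$ small. For every shift, the scheme fails on at least half of the designs. Averaging gives one design on which it fails with probability at least $1/2$. $\Box$

\end{document}
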